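\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\wh}{\widehat}

\title{\textbf{Keep the Flow, Price the Overload:}\\[0.15cm]
\large A Short Proof of the Sharp Sample-Average Threshold\\
for Finite Scenario and Design Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A planner who picks the design that was cheapest on past data needs to know how far the distribution can move before another design becomes cheaper. For finite scenario and design sets, \citet{sanabria2026} identifies the exact Wasserstein radius at which this happens and bounds it from below by a chain of simpler quantities. We give a short, self-contained proof of the whole theorem that uses neither parametric linear programming nor duality. The exact radius follows from one observation about two affine functions. The last bound in the chain, which concerns transportation recourse with linear travel costs, follows from keeping an optimal flow fixed as the state changes and charging for any capacity it overdraws. That argument also doubles the last bound, and a two-state example shows that the new constant is best possible.
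\end{abstract}

\section{Introduction}
\label{sec:intro}

Vehicles are assigned to depots, and ambulances to posts, on the evidence of past operating periods. The simplest rule is sample-average approximation (SAA), which selects the design of least average cost on that record. The future will follow a somewhat different law. How different must it be before the choice is wrong?

The answer depends only on the differentials
\[
\Delta_z(\xi):=C(y,\xi)-C(z,\xi),
\]
where $y$ is the SAA design, $z$ is a comparator, and $\xi$ is the state of demand and travel. The design $y$ has zero regret under a law exactly when no differential has positive mean. For finitely many states and designs, the sharp SAA threshold theorem of \citet[Theorem~12]{sanabria2026} makes three assertions about Wasserstein balls around the record. Worst-case regret vanishes up to and including a radius $\rho^\sharp$. One linear program per comparator determines that radius. Finally, a chain of lower bounds links $\rho^\sharp$ to a quantity computed from the runner-up's cost margin and the coefficients of the transportation model.\footnote{Result numbers and comparisons of proofs refer to the version of the preprint in which the theorem has these three parts. Another version states the first two as its Theorem~3.} We regard this as the main theorem of that paper, and it is the only one of its theorems treated here.

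The original proof rests on two auxiliary results. The first (Lemma~11 there) describes the adversary's gain as a function of the radius, using parametric linear programming. The second (Proposition~10(iv) and Appendix~C) bounds the sensitivity of the recourse cost to the state. It passes to the dual program, clips an optimal dual solution to a bounded box, and then shifts the demand multipliers to restore dual feasibility in a second state. The proof below needs neither result.

\subsection{Contributions}

\begin{itemize}[leftmargin=1.6em]
\item \textbf{One equivalence for the exact radius.} Positive regret means strictly beating a margin within the budget. Exceeding the crossing radius means matching that margin with budget to spare. For a comparator that wins in some state, these are equivalent (Lemma~\ref{lem:swap}). This gives both the formula for $\rho^\sharp$ and zero regret at $\rho^\sharp$ itself.
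\item \textbf{One flow for the sensitivity bound.} Once overloads are charged in the objective, the same flow can be evaluated in two states and the two costs subtracted term by term (Lemma~\ref{lem:penalty}).
\item \textbf{A best possible constant.} The subtraction charges only for coordinates that increase. As a result, the last bound in the chain improves by a factor of two under the same assumptions on the recourse model (Theorem~\ref{thm:main}(iii)). Section~\ref{sec:example} shows that the improved bound is attained.
\end{itemize}

\subsection{Related literature}

\textit{Regret and distributional robustness.} \citet{fiechtner2025} develop Wasserstein distributionally robust regret optimization, including its small-radius behavior for smooth losses. The finite threshold theorem, the crossing program, and the constants $\bar\mu_i$ and $\bar\Lambda$ below are due to \citet{sanabria2026}. We keep two elementary steps of that proof: the termwise bound of gain by slope times distance, and the mixing of a transport plan with one of positive regret. The second is the usual Slater-point argument and is one direction of Lemma~\ref{lem:swap}. Our observation is that applying it in the other direction as well replaces the analysis of the value function. The other version of the preprint has a bound without the factor of two for a separate scalar fleet model (Propositions~4(iii) and~6(i) there), together with the example adapted in Section~\ref{sec:example}.

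\textit{Stability radii.} The largest perturbation that preserves an optimal solution is a classical object in discrete optimization; see \citet{gordeev1996}. \citet{blanchet2024} measure the stability of a learning model by the least transport perturbation that raises its risk to a given level. The crossing radius is a quantity of this kind for the loss $\Delta_z$.

\textit{Exact penalties.} Replacing a constraint by a finite charge on its violation goes back to Eremin and to \citet{zangwill1967}; \citet{burke1991} reviews the theory. Exact penalties are also a known route to Lipschitz value functions in stochastic programming \citep{zhang2019}. We borrow the device and verify its exactness directly for the model at hand.

\section{The Finite Positioning Model}
\label{sec:model}

\subsection{Designs, laws, and regret}
\label{sec:finite}

Let $\xi^1,\dots,\xi^S$ be distinct states with a metric $\delta$. Let $\cY$ be a nonempty finite set of designs, with real costs $C(x,\xi^s)$ for $x\in\cY$. Observation $k\in\{1,\dots,N\}$ sits at a home state $s(k)$ and has weight $w_k>0$, where $\sum_kw_k=1$. Several observations may share a home. Write $\wh P$ for the resulting empirical law and $\delta_{ks}=\delta(\xi^{s(k)},\xi^s)$.

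A \emph{move} sends mass $\theta_{ks}$ from observation $k$ to state $s$. The set of moves and the cost of a move are
\[
\cM=\Bigl\{\theta\in\R_+^{N\times S}:\ \sum_s\theta_{ks}\le w_k\ \ \forall k\Bigr\},
\qquad
D(\theta)=\sum_{k,s}\delta_{ks}\theta_{ks}.
\]
Leaving the unsent mass at home completes $\theta$ to a transport plan of the same cost, whose destination law we call $P_\theta$. The finite-support Wasserstein ball of radius $\rho\ge0$ is therefore $\cU_\rho=\{P_\theta:\theta\in\cM,\ D(\theta)\le\rho\}$. The worst-case regret of a design $x$ is
\[
\Omega(x;\rho)=\max_{P\in\cU_\rho}\ \max_{z\in\cY}\ \E_P\bigl[C(x,\xi)-C(z,\xi)\bigr]\ \ge\ 0.
\]
Distributionally robust regret optimization (DRRO) minimizes $\Omega(x;\rho)$ over $\cY$, while SAA minimizes $\E_{\wh P}C(x,\xi)$.

\subsection{Transportation recourse}
\label{sec:recourse}

Only the statements involving $\bar\Lambda$ need more structure, and we use the structure under which that constant was originally defined. A design $x$ gives post $i$ a capacity $x_i\ge0$. A state $\xi=(d,t)$ lists demands $d_j\in[0,d_j^u]$ and travel times $t_{ij}\ge t_{ij}^\ell\ge0$, for finitely many posts $i$ and regions $j$. A unit of flow on lane $(i,j)$ costs $\gamma_{ij}t_{ij}$ and uses $t_{ij}+\bar s$ units of capacity, where $\gamma_{ij}>0$ and $t_{ij}^\ell+\bar s>0$. A unit of unmet demand costs $p_j>0$. Then $C(x,\xi)=F(x)+Q(x;\xi)$, where $F$ is any first-stage cost and
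\begin{equation}
\label{eq:recourse}
\begin{aligned}
Q(x;\xi)=\min_{q\ge0}\quad&\sum_{i,j}\gamma_{ij}t_{ij}q_{ij}+\sum_jp_j\Bigl(d_j-\sum_iq_{ij}\Bigr)\\
\text{s.t.}\quad&\sum_iq_{ij}\le d_j\ \ \forall j,
\qquad\sum_j(t_{ij}+\bar s)q_{ij}\le x_i\ \ \forall i.
\end{aligned}
\end{equation}
The metric has scales $s_j^D,s_{ij}^T\ge0$ such that $|d_j-d_j'|\le s_j^D\delta(\xi,\xi')$ and $|t_{ij}-t_{ij}'|\le s_{ij}^T\delta(\xi,\xi')$ for any two states. With $a^+=\max\{a,0\}$, set
\[
\bar\mu_i=\max_j\frac{(p_j-\gamma_{ij}t_{ij}^\ell)^+}{t_{ij}^\ell+\bar s},
\qquad
\bar\Lambda=\Bigl(\max_jp_j\Bigr)\sum_js_j^D+\sum_{i,j}(\gamma_{ij}+\bar\mu_i)\,d_j^u\,s_{ij}^T.
\]

\section{The Threshold and How to Bound It}
\label{sec:threshold}

We state two lemmas and then the theorem. Appendix~\ref{app:proofs} proves all three.

\subsection{Spare budget and spare gain}

An adversary with budget left over can spend a little of it to turn a tie into a win. An adversary who wins can give up a little of the gain to save budget. Both are instances of the same fact.

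\begin{lemma}[Exchanging the strict inequality]
\label{lem:swap}
Let $f$ and $h$ be affine functions on a convex set, each positive somewhere on it. Then some point of the set has $f\ge0$ and $h>0$ if and only if some point has $f>0$ and $h\ge0$.
\end{lemma}

\subsection{The same flow in two states}

A flow that is optimal in one state may be infeasible in another, because demand has fallen or roads have slowed. To evaluate it there anyway, allow surplus deliveries and charge $\bar\mu_i$ per unit of overload at post $i$:
\[
H_x(q;\xi)=\sum_{i,j}\gamma_{ij}t_{ij}q_{ij}
+\sum_jp_j\Bigl(d_j-\sum_iq_{ij}\Bigr)^{\!+}
+\sum_i\bar\mu_i\Bigl(\sum_j(t_{ij}+\bar s)q_{ij}-x_i\Bigr)^{\!+}.
\]
On feasible flows, $H_x$ equals the objective of \eqref{eq:recourse}.

\begin{lemma}[Overloading does not pay]
\label{lem:penalty}
In the model of Section~\ref{sec:recourse}, $Q(x;\xi)\le H_x(q;\xi)$ for every $q\ge0$. Consequently, $C(x,\cdot)-C(z,\cdot)$ is $\bar\Lambda$-Lipschitz for any two designs $x$ and $z$.
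\end{lemma}

The original constant for a difference of costs is $2\bar\Lambda$. The factor of two is unnecessary because extra demand or a slower road cannot make one design dearer and the other cheaper.

\subsection{The sharp threshold}

Fix an SAA design $y$ and abbreviate $\Delta_z(s)=C(y,\xi^s)-C(z,\xi^s)$. The nominal margin of $z$ is $g_z=-\E_{\wh P}\Delta_z\ge0$, and $g_{(2)}=\min_{z\ne y}g_z$. After a move $\theta$, the comparator's advantage is the affine function
\begin{equation}
\label{eq:h}
h_z(\theta):=\E_{P_\theta}\Delta_z
=-g_z+\sum_{k,s}\theta_{ks}\bigl(\Delta_z(s)-\Delta_z(s(k))\bigr).
\end{equation}
Let $L_z$ be the least Lipschitz constant of $\Delta_z$. The steepest slope out of an observation is
\[
\sigma_z=\max_{k,s:\,\delta_{ks}>0}\frac{\Delta_z(s)-\Delta_z(s(k))}{\delta_{ks}}\ \le\ L_z,
\]
with $\sigma_z=L_z=0$ if there is only one state. Empty minima and infima equal $+\infty$.

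\begin{theorem}[Sharp SAA threshold]
\label{thm:main}
In the finite setting of Section~\ref{sec:finite}, let $\rho^\sharp=\inf\{\rho\ge0:\Omega(y;\rho)>0\}$.
\begin{enumerate}[label=(\roman*),leftmargin=1.9em]
\item \textbf{Zero regret.} $\Omega(y;\rho)=0$ exactly when $\rho\le\rho^\sharp$. At every such radius, $y$ is a DRRO optimizer and every DRRO optimizer is an SAA optimizer.

\item \textbf{The exact radius.} $\rho^\sharp=\min_{z\in\cY}\rho_z^\sharp$, where
\begin{equation}
\label{eq:crossing}
\rho_z^\sharp=
\begin{cases}
\min\{D(\theta):\ \theta\in\cM,\ h_z(\theta)\ge0\},&\text{if }\max_s\Delta_z(s)>0,\\
+\infty,&\text{otherwise.}
\end{cases}
\end{equation}

\item \textbf{Lower bounds.} We have
\[
\rho^\sharp\ \ge\ \rho^{**}:=\min_{z\ne y:\,\sigma_z>0}\frac{g_z}{\sigma_z}
\ \ge\ \rho^*:=\min_{z\ne y:\,L_z>0}\frac{g_z}{L_z}.
\]
If $\cY=\{y\}$, then $\rho^\sharp=+\infty$. If some $z$ has $g_z=0$ and $\sigma_z>0$, then $\rho^\sharp=0$. In the model of Section~\ref{sec:recourse}, $\bar\Lambda=0$ implies $\rho^\sharp=+\infty$, while for $\bar\Lambda>0$ and $|\cY|\ge2$,
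\begin{equation}
\label{eq:cheap}
\rho^*\ \ge\ \frac{g_{(2)}}{\bar\Lambda}.
\end{equation}
\end{enumerate}
\end{theorem}

This is Theorem~12 of \citet{sanabria2026}, with \eqref{eq:cheap} in place of the weaker bound $\rho^*\ge g_{(2)}/(2\bar\Lambda)$. The original also sets $\rho_z^\sharp=+\infty$ when $g_z$ exceeds the largest gain any move can achieve. That gain is $g_z+\max_s\Delta_z(s)$, so this case is included in the second line of \eqref{eq:crossing}.

\section{A One-Post Example}
\label{sec:example}

To see that \eqref{eq:cheap} can be tight, we place the two-state fleet example mentioned in the introduction inside the recourse model. There is one post and one region, with $t=t^\ell=0$, $\bar s=\gamma=1$, and $p=4$. The designs are $x\in\{0,1\}$, with $F(x)=x$. Demand is $0$ or $1$, the two states are at distance one, and every observation has demand $0$. Taking $d^u=s^D=1$ and $s^T=0$ gives $\bar\Lambda=4$.

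Across the two states, the closed post costs $(0,4)$ and the open post costs $(1,1)$. SAA closes the post, with margin $g_{(2)}=1$. For $\rho\le1$ the adversary can move mass $\rho$ to the busy state, so $\Omega(y;\rho)=(4\rho-1)^+$. Hence
\[
\rho^\sharp=\rho^{**}=\rho^*=g_{(2)}/\bar\Lambda=1/4.
\]
No bound $\rho^\sharp\ge c\,g_{(2)}/\bar\Lambda$ with $c>1$ can therefore hold in general. Requiring positive scales does not change this, since $\bar\Lambda=4+5s^T\to4$ as $s^T\downarrow0$.

\section{Concluding Remarks}

The proof separates the two things the theorem asks of a model.

\begin{enumerate}[label=\textbf{\arabic*.},leftmargin=2em]
\item \textbf{The exact radius needs only a table of costs and distances.} Parts (i) and (ii) hold because moves can be mixed, and because both their cost and their effect are affine. The transportation network plays no role.
\item \textbf{The last bound needs only that flow can be withdrawn.} Shortage is always allowed at a known penalty, so an overload can be removed at a known price. For a planner using the recourse model, the resulting check is that the SAA design has zero worst-case regret whenever $\rho\bar\Lambda\le g_{(2)}$.
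\end{enumerate}

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Lemma~\ref{lem:swap}}

\begin{proof}
From a point with $f\ge0$ and $h>0$, take a small step toward a point with $f>0$. Then $f$ is positive and $h$ remains positive. The converse is symmetric.
\end{proof}

\subsection{Lemma~\ref{lem:penalty}}

\begin{proof}
Lowering $q_{ij}$ does not raise $H_x$ as long as the constraint of region $j$ or of post $i$ in \eqref{eq:recourse} is violated. In the first case, the shortage term of $j$ stays zero and no other term increases. In the second, the change per unit of flow removed is at most
\[
p_j-\gamma_{ij}t_{ij}-\bar\mu_i(t_{ij}+\bar s)\le0.
\]
Given $q\ge0$, visit each lane once and lower its flow until it is zero or both of its constraints hold. Lowering flows never creates a violation. A constraint still violated at the end would therefore have zero flow on all its lanes, which is impossible since $d_j,x_i\ge0$. The final flow is thus feasible and costs at most $H_x(q;\xi)$. This proves the first claim.

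Now let $q$ be optimal for $x$ in state $\xi'$, so that $Q(x;\xi')=H_x(q;\xi')$ and $0\le q_{ij}\le d_j^u$. By the first claim and subadditivity of $a\mapsto a^+$,
\begin{align*}
C(x,\xi)-C(x,\xi')
&\le H_x(q;\xi)-H_x(q;\xi')\\
&\le\sum_jp_j(d_j-d_j')^++\sum_{i,j}(\gamma_{ij}+\bar\mu_i)\,d_j^u\,(t_{ij}-t_{ij}')^+.
\end{align*}
Add the same inequality for $z$ with the two states exchanged. Since $a^++(-a)^+=|a|$, the scale bounds give
\[
\bigl[C(x,\xi)-C(z,\xi)\bigr]-\bigl[C(x,\xi')-C(z,\xi')\bigr]\le\bar\Lambda\,\delta(\xi,\xi')
\]
for all states $\xi,\xi'$.
\end{proof}

\subsection{Theorem~\ref{thm:main}}

\begin{proof}
Each $h_z(\theta)$ is an average of $\Delta_z$, and a move can send all mass to any one state. Hence $\max_{\cM}h_z=\max_s\Delta_z(s)$. In particular, the program in the first line of \eqref{eq:crossing} has a nonempty compact feasible set. Bounding \eqref{eq:h} term by term gives
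\begin{equation}
\label{eq:slope}
h_z(\theta)\le\sigma_zD(\theta)-g_z.
\end{equation}

(i) and (ii). We claim that for every $z$ and every $\rho\ge0$,
\[
\text{some move has }D\le\rho\text{ and }h_z>0
\quad\Longleftrightarrow\quad
\rho>\rho_z^\sharp.
\]
Both sides are false if $\max_s\Delta_z(s)\le0$. By \eqref{eq:slope}, both are also false if $\rho=0$. Otherwise Lemma~\ref{lem:swap} applies on $\cM$ to $h_z$ and $f=\rho-D$, which is positive at $\theta=0$. The left side is then equivalent to the existence of a move with $D<\rho$ and $h_z\ge0$, which is the right side.

Thus $\Omega(y;\rho)>0$ exactly when $\rho>\min_z\rho_z^\sharp$. This proves (ii) and the first assertion of (i). For $\rho\le\rho^\sharp$, the design $y$ attains the least possible regret, zero. Any DRRO optimizer then has zero regret under $\wh P\in\cU_\rho$, so it is an SAA optimizer.

(iii). If $\rho_z^\sharp<\infty$, then $h_z$ is positive somewhere, so $z\ne y$ and $\sigma_z>0$ by \eqref{eq:slope}. At a minimizer of \eqref{eq:crossing}, inequality \eqref{eq:slope} gives $\rho_z^\sharp\ge g_z/\sigma_z$. Hence $\rho^\sharp\ge\rho^{**}$, and $\sigma_z\le L_z$ gives $\rho^{**}\ge\rho^*$. In the recourse model, Lemma~\ref{lem:penalty} gives $L_z\le\bar\Lambda$, which yields \eqref{eq:cheap}.

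If $\cY=\{y\}$ or $\bar\Lambda=0$, the minimum defining $\rho^*$ is empty, so $\rho^\sharp=+\infty$. Finally, suppose $g_z=0<\sigma_z$. Moving mass along a steepest pair makes $h_z$ positive, so the first line of \eqref{eq:crossing} applies. The move $\theta=0$ is feasible there, and $\rho^\sharp=0$.
\end{proof}

\end{document}
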